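# A Short Proof That Ratio Buckets with Error Correction Are Sound

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that is observed many times needs privacy bounds that stay accurate under composition. The ratio buckets of Meiser and Mohammadi compute upper and lower bounds for approximate differential privacy (ADP) by rounding probability ratios to a grid and compensating with two error correction terms. The original soundness proof follows both terms for every atomic event through five structural inductions.

We give a proof with one induction and no per-event error terms. The exact contribution of a bucket to δ is determined by one value of a nondecreasing function, and the numbers stored for the bucket bound this function at other points. Both bounds then follow from monotonicity. The statement as originally printed needs two amendments: the upper bound must be computed in both directions, and the recursion behind the lower bound lacks one summand. We show by counterexamples that the statement fails without them, and we prove the amended theorem with no additional hypotheses.

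## 1 Introduction

The privacy of $r$ independent observations is governed by two product distributions $A=A_1\times\dots\times A_r$ and $B=B_1\times\dots\times B_r$. Their universe grows exponentially in $r$, so the best $\delta$ for a given $\varepsilon$ cannot be found by enumeration. Meiser and Mohammadi [6] sort the events into a fixed number of *ratio buckets* and compose the buckets instead. Their main result [6, Theorem 2] states that the best $\delta$ lies between two numbers computed from the buckets and their error correction (EC) terms.

Without EC terms the upper bound is easy, because rounding a ratio upwards can only overstate the leakage. The EC terms take back part of this overstatement, and one must show that they never take back too much. In [6] this is done by a second, per-event version of the algorithm (Definitions 11 and 12) and five inductions about the error terms (Lemmas 8–12), which come on top of the analysis of plain buckets.

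### 1.1 Contribution

Our proof has two ingredients. First, a change of variables turns the recursions for both EC terms into the recursion for the buckets themselves. Second, we compare the new variables with the explicit function

$$M(S,c)=\sum_{x\in S}\min\bigl(P_B(x),\,c\,P_A(x)\bigr).$$

All that the upper bound needs from the EC terms is one inequality per bucket. It survives composition because a product of minima is at most the minimum of the products. The complete proof is Section 4, and it uses no result from the literature.

### 1.2 Discussion of the result

We cover the whole setting of [6]: different pairs of distributions, zero probabilities, every order of composition and squaring, both corner buckets, and every $\varepsilon\ge0$. Read literally, however, [6, Theorem 2] is false, and our statement differs from it in two places.

1. The printed theorem bounds the two-sided $\delta$ from above using the $A/B$ buckets alone. One has to take the maximum with the $B/A$ buckets. This is evidently intended; see footnote 1 and Theorem 1 of [6].
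2. When a composition produces an index below the smallest bucket, the printed recursion for the virtual EC term omits a summand. We restore it, which gives this term exactly the value that Lemmas 8 and 11 of [6] claim for it. The computation of the upper bound is unchanged.

Section 5 gives a counterexample for each point and proves what the unamended lower bound does guarantee. Our numbering and remarks refer to the version of November 1, 2017. We have not checked the later revision [7] or the implementation.

## 2 Related work

**Ratio buckets.** The algorithm and the theorem are due to Meiser and Mohammadi [6, 7], and we know of no proof for the error-corrected bounds other than theirs. They already motivate the EC terms as a way to recover the probability of a bucket under $B$. Their two basic facts about plain buckets [6, Lemmas 6 and 7] are reproved within our Lemma 2, and our last step for the lower bound is also theirs.

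**Privacy loss distributions.** Sommer, Meiser and Mohammadi [8] describe composition as convolution of privacy loss distributions. Koskela et al. [5] obtain bounds by rounding these distributions up and down, and Gopi, Lee and Wutschitz [4] control the rounding error by a coupling. Doroshenko et al. [2, Section 4.1] explain plain buckets by stochastic dominance. They also introduce a tighter discretization, recently used by Feldman and Shenfeld [3]. Stochastic dominance gives a short proof for buckets *without* EC terms [6, Theorem 1]. It does not yield the error-corrected upper bound, which lies below the plain one.

**Hypothesis testing.** The expression of ADP as a divergence is standard [1]. Up to scaling, $M$ is the Bayes error of a test between $A$ and $B$, and its elementary properties are folklore. The lower bound is an instance of the data processing inequality. What we add is the use of $M$ as an invariant of the bucket algorithm.

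## 3 Ratio buckets of a pair of distributions

### 3.1 Informal description

For a factor $f>1$, bucket $i$ holds events whose ratio $P_A(x)/P_B(x)$ has been rounded up to $f^i$. It stores their probability $\mathcal B(i)$ under $A$, so $f^{-i}\mathcal B(i)$ underestimates their probability under $B$. The *virtual* EC term $\tilde\ell(i)$ is meant to be the whole deficit. The *real* EC term $\ell(i)$ leaves out the deficit of the smallest bucket, where rounding can be arbitrarily coarse. A counter $u$ limits how far the other roundings have moved an event. Composition adds indexes, and squaring replaces $f$ by $f^2$ and halves them.

### 3.2 Differential privacy

Universes are finite or countable, and $[t]_+=\max(t,0)$. Distributions $A,B$ over $\mathcal U$ are *$(\varepsilon,\delta)$-ADP* if $P_A(S)\le e^\varepsilon P_B(S)+\delta$ and $P_B(S)\le e^\varepsilon P_A(S)+\delta$ for all $S\subseteq\mathcal U$. Put

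$$D_\varepsilon(A\|B)=\sum_{x\in\mathcal U}\bigl[P_A(x)-e^\varepsilon P_B(x)\bigr]_+,\qquad \delta_\varepsilon=\max\bigl(D_\varepsilon(A\|B),\,D_\varepsilon(B\|A)\bigr).$$

The difference $P_A(S)-e^\varepsilon P_B(S)$ is largest when $S$ consists of the events with a positive summand, and it then equals $D_\varepsilon(A\|B)$. Hence $\delta_\varepsilon$ is the least $\delta$ for which $A,B$ are $(\varepsilon,\delta)$-ADP. We say that they are *tightly* $(\varepsilon,\delta_\varepsilon)$-ADP.

### 3.3 Buckets and error correction terms

Fix an even $n\in\mathbb N$ and let $N=\{-n,\dots,n\}$. Indexes lie in $N\cup\{\infty\}$, and sums and halves involving $\infty$ equal $\infty$. We write $\langle t\rangle$ for the least element of $N$ that is at least $t$, or $\infty$ if there is none. The labels 1 and 2 mark objects that belong to the children of a node.

**Definition 1 (Composition trees).** A composition tree $T$ has a pair of distributions $(A,B)$, a factor $f>1$, a counter $u$, and an index for each atomic event. There are three kinds.

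- A *leaf* has any pair and any factor, and $u=1$. The index of $x$ is the least $i\in N$ with $P_A(x)\le f^iP_B(x)$, or $\infty$ if there is none.
- A *composition* $T_1\times T_2$ requires $f_1=f_2$. It has the pair $(A_1\times A_2,B_1\times B_2)$, the factor $f=f_1$, and $u=u_1+u_2$. If $x_1,x_2$ have indexes $j,k$, then $(x_1,x_2)$ has index $\langle j+k\rangle$.
- A *squaring* $\dagger T_1$ has the pair of $T_1$, the factor $f=f_1^2$, and $u=\lceil u_1/2\rceil+1$. An event of index $j$ in $T_1$ gets index $\langle j/2\rangle$.

Let $S_i$ be the set of events of index $i$. At a composition and at a squaring, respectively, we have the disjoint unions

$$S_i=\bigsqcup_{\langle j+k\rangle=i}S^1_j\times S^2_k,\qquad\qquad S_i=\bigsqcup_{\langle j/2\rangle=i}S^1_j. \tag{1}$$

**Definition 2 (Ratio buckets with EC terms).** We define $\mathcal B(i)$ for $i\in N\cup\{\infty\}$, and $\ell(i),\tilde\ell(i)$ for $i\in N$. Let $\lambda$ stand for either of $\ell,\tilde\ell$.

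At a leaf, $\mathcal B(i)=P_A(S_i)$ and $\lambda(i)=P_B(S_i)-f^{-i}\mathcal B(i)$. At a composition and at a squaring, respectively,

$$\mathcal B(i)=\sum_{\langle j+k\rangle=i}\mathcal B_1(j)\mathcal B_2(k),\qquad\qquad \mathcal B(i)=\sum_{\langle j/2\rangle=i}\mathcal B_1(j), \tag{2}$$

and, again respectively,

$$\lambda(i)=\sum_{\langle j+k\rangle=i}\Bigl(f^{-j}\mathcal B_1(j)\lambda_2(k)+f^{-k}\mathcal B_2(k)\lambda_1(j)+\lambda_1(j)\lambda_2(k)\Bigr), \tag{3}$$

$$\lambda(i)=\sum_{\langle j/2\rangle=i}\Bigl(\lambda_1(j)+\mathcal B_1(j)\bigl(f_1^{-j}-f^{-i}\bigr)\Bigr). \tag{4}$$

The smallest bucket is then adjusted. At every node, $\ell(-n)$ is overwritten with $0$. At a composition, $\tilde\ell(-n)$ is increased by

$$\sum_{j+k<-n}\mathcal B_1(j)\mathcal B_2(k)\bigl(f^{-j-k}-f^{n}\bigr). \tag{5}$$

The summand (5) is the amendment from Section 1.2. Everything else is Definitions 8 and 9 of [6]. The display for $\mathcal B$ in Definition 9 omits two boundary cases, which we take from elsewhere in that paper: composition keeps the mass of index $\infty$ (its Definition 5), and squaring moves bucket $-n$ to $-n/2$ (its Figure 6 and the proof of its Lemma 8).

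**Definition 3 (The two bounds).** For $i\in N$ let

$$Q(i)=f^{-i}\mathcal B(i)+\ell(i),\qquad \tilde Q(i)=f^{-i}\mathcal B(i)+\tilde\ell(i).$$

For $\varepsilon\ge0$ let $j_\varepsilon$ be the integer with $f^{j_\varepsilon-1}<e^\varepsilon\le f^{j_\varepsilon}$. With all sums restricted to $i\in N$,

$$\delta^{\rm up}_{A/B}=\mathcal B(\infty)+\sum_{j_\varepsilon\le i<j_\varepsilon+u}\bigl(\mathcal B(i)-e^\varepsilon f^{-i}\mathcal B(i)\bigr)+\sum_{i\ge j_\varepsilon+u}\bigl(\mathcal B(i)-e^\varepsilon Q(i)\bigr),$$

$$\delta^{\rm low}_{A/B}=\sum_{i\ge j_\varepsilon}\bigl[\mathcal B(i)-e^\varepsilon\tilde Q(i)\bigr]_+ .$$

In [6] these are called $\delta(\mathcal B_T,\varepsilon)$ and $\delta^{\rm low}$. Swapping the two distributions at every leaf gives $\delta^{\rm up}_{B/A}$ and $\delta^{\rm low}_{B/A}$.

## 4 Soundness of the error correction

### 4.1 A change of variables

We first eliminate the EC terms in favor of $Q$ and $\tilde Q$.

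**Lemma 1 (One recursion for all values).** *At every node, $Q(-n)=f^n\mathcal B(-n)$. Apart from this entry, $Q(i)$ and $\tilde Q(i)$ equal $P_B(S_i)$ at a leaf, and at an inner node each of $Q,\tilde Q$ satisfies (2) in place of $\mathcal B$. In particular, both are nonnegative.*

*Proof.* The claims about $Q(-n)$ and about leaves hold by definition. At a squaring, adding $f^{-i}\mathcal B_1(j)$ to the summand of (4) gives $f_1^{-j}\mathcal B_1(j)+\lambda_1(j)$. At a composition, adding $f^{-j-k}\mathcal B_1(j)\mathcal B_2(k)$ to the summand of (3) gives

$$\bigl(f^{-j}\mathcal B_1(j)+\lambda_1(j)\bigr)\bigl(f^{-k}\mathcal B_2(k)+\lambda_2(k)\bigr).$$

The added terms sum to $f^{-i}\mathcal B(i)$, except at a composition with $i=-n$. There they sum to $f^n\mathcal B(-n)$ plus (5), as required for $\tilde Q(-n)$. □

### 4.2 The invariant

For a set $S$ of events and $c>0$, recall

$$M(S,c)=\sum_{x\in S}\min\bigl(P_B(x),\,c\,P_A(x)\bigr).$$

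This function is additive in $S$ and nondecreasing in $c$. Since $\min(a,b)\min(a',b')\le\min(aa',bb')$ for nonnegative numbers, at a composition we have

$$M_1(S,c)\,M_2(S',c')\le M(S\times S',cc'). \tag{6}$$

**Lemma 2 (What a bucket stores).** *For every composition tree and every $i\in N$:*

- *(a) $\mathcal B(i)=P_A(S_i)$ and $\tilde Q(i)=P_B(S_i)$. Also $\mathcal B(\infty)=P_A(S_\infty)$.*
- *(b) $P_A(x)\le f^iP_B(x)$ for all $x\in S_i$, and hence $f^{-i}\mathcal B(i)=M(S_i,f^{-i})$.*
- *(c) $Q(i)\le M(S_i,f^{u-i})$.*

*Proof.* We use induction on the tree.

(a) This holds at leaves. By (1), the numbers $P_A(S_i)$ and $P_B(S_i)$ satisfy recursion (2). So do $\mathcal B$ and, by Lemma 1, $\tilde Q$.

(b) The inequality holds at leaves by definition. It passes through (1) because $f^jf^k\le f^{\langle j+k\rangle}$ and $f_1^j\le f^{\langle j/2\rangle}$. The formula for $M(S_i,f^{-i})$ then follows from (a).

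(c) For $i=-n$, Lemma 1 and (b) give $Q(-n)=M(S_{-n},f^n)\le M(S_{-n},f^{u+n})$. Now let $i>-n$.

**If $T$ is a leaf,** minimality of the index gives $P_B(x)<f^{1-i}P_A(x)$ on $S_i$. Thus $M(S_i,f^{1-i})=P_B(S_i)=Q(i)$.

**If $T=T_1\times T_2$,** then $\langle j+k\rangle=i$ means $j+k=i$. By Lemma 1, the induction hypothesis, (6) and (1),

$$Q(i)=\sum_{j+k=i}Q_1(j)Q_2(k)\le\sum_{j+k=i}M\bigl(S^1_j\times S^2_k,\,f^{u_1-j}f^{u_2-k}\bigr)=M(S_i,f^{u-i}).$$

**If $T=\dagger T_1$,** then $\langle j/2\rangle=i$ implies $j\ge 2i-1$, so $u_1-j\le2(u-i)$. By Lemma 1, the induction hypothesis, monotonicity and (1),

$$Q(i)=\sum_{\langle j/2\rangle=i}Q_1(j)\le\sum_{\langle j/2\rangle=i}M\bigl(S^1_j,\,f_1^{u_1-j}\bigr)\le M(S_i,f^{u-i}).\qquad\square$$

### 4.3 The bounds on delta

It remains to compare the arguments $f^{-i}$ and $f^{u-i}$ with $e^{-\varepsilon}$.

**Theorem 1 (Soundness of buckets with EC terms).** *Let $T$ be any composition tree with leaves $(A_k,B_k)_{k=1}^r$, let $A=\prod_kA_k$ and $B=\prod_kB_k$, and let $\varepsilon\ge0$. Then*

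$$\delta^{\rm low}_{A/B}\le D_\varepsilon(A\|B)\le\delta^{\rm up}_{A/B}.$$

*Moreover, $A$ and $B$ are tightly $(\varepsilon,\delta_\varepsilon)$-ADP, and*

$$\max\bigl(\delta^{\rm low}_{A/B},\delta^{\rm low}_{B/A}\bigr)\le\delta_\varepsilon\le\max\bigl(\delta^{\rm up}_{A/B},\delta^{\rm up}_{B/A}\bigr).$$

*Proof.* We have $D_\varepsilon(A\|B)=\sum_{i\in N\cup\{\infty\}}d_i$, where

$$d_i:=\sum_{x\in S_i}\bigl[P_A(x)-e^\varepsilon P_B(x)\bigr]_+=\mathcal B(i)-e^\varepsilon M(S_i,e^{-\varepsilon}).$$

The equality uses $[a-b]_+=a-\min(a,b)$ and Lemma 2(a).

**Upper bound.** Clearly $d_\infty\le\mathcal B(\infty)$. Let $i\in N$.

- If $i<j_\varepsilon$, then $f^i<e^\varepsilon$, so $d_i=0$ by Lemma 2(b).
- If $i\ge j_\varepsilon$, then $e^{-\varepsilon}\ge f^{-i}$, so $M(S_i,e^{-\varepsilon})\ge f^{-i}\mathcal B(i)$ by Lemma 2(b).
- If $i\ge j_\varepsilon+u$, then $e^{-\varepsilon}\ge f^{u-i}$, so $M(S_i,e^{-\varepsilon})\ge Q(i)$ by Lemma 2(c).

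Thus each $d_i$ is at most the contribution of bucket $i$ to $\delta^{\rm up}_{A/B}$.

**Lower bound.** Every $d_i$ is nonnegative. For $i\in N$ we have $M(S_i,e^{-\varepsilon})\le P_B(S_i)=\tilde Q(i)$, so $d_i\ge[\mathcal B(i)-e^\varepsilon\tilde Q(i)]_+$.

Summing over $i$ proves the first claim. The rest follows by swapping $A$ and $B$ and using Section 3.2. □

## 5 Comparison to the printed statement

This section justifies the two amendments and is not needed for Theorem 1. A superscript $\circ$ marks values computed without (5), as printed in [6].

Both examples use $n=4$ and the leaf $L$ with factor $2$, universe $\{\mathtt h,\mathtt t\}$, and

$$P_A=\bigl(\tfrac{14}{15},\tfrac1{15}\bigr),\qquad P_B=\bigl(\tfrac7{15},\tfrac8{15}\bigr).$$

Its ratios are exactly $2^1$ and $2^{-3}$, so its EC terms vanish.

### 5.1 The upper bound needs both directions

Take $T=L$ and $e^\varepsilon=2$. Then $\delta^{\rm up}_{A/B}=0$, whereas $\delta_\varepsilon=D_\varepsilon(B\|A)=\frac8{15}-\frac2{15}=\frac25$.

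### 5.2 The lower bound needs the missing summand

The proof of [6, Lemma 11] treats the index of a composed event as $j+k$, which is wrong when $j+k<-n$. Later compositions can carry such an event into a bucket that counts towards the lower bound.

Let $L'$ be the leaf with factor $4$, $P_A=(1,0)$ and $P_B=(\frac1{16},\frac{15}{16})$. Its two outcomes have indexes $2$ and $-4$. Take

$$T_0=(L\times L)\times L,\qquad T=(\dagger T_0)\times L',\qquad\varepsilon=0.$$

By (3), $\tilde\ell^\circ$ vanishes at $T_0$, so $\tilde Q^\circ(i)=2^{-i}\mathcal B(i)$ there. Squaring moves these values to their new indexes. The first outcome of $L'$ then adds $2$ to the index and divides the value by $16$. Events with the second outcome of $L'$ have $P_A=0$ and index at most $-2$, so they contribute neither to the lower bound nor to $D_0(A\|B)$. The remaining events are listed below, with the last three columns in units of $1/3375$.

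| Outcomes in $T_0$ | Index in $T_0$ | Index $i$ in $T$ | $\mathcal B(i)$ | $P_B(S_i)$ | $\tilde Q^\circ(i)$ |
|---|---|---|---|---|---|
| hhh | 3 | 4 | 2744 | 343/16 | 343/16 |
| hht, hth, thh | −1 | 2 | 588 | 1176/16 | 1176/16 |
| tth | −3 | 1 | 14 | 28 | 7 |
| htt, tht, ttt | −4 | 0 | 29 | 88 | 29 |

The events with $P_A(x)>P_B(x)$ are exactly those of the first two rows. These rows contribute the same amount to $D_0(A\|B)$ and to $\delta^{{\rm low},\circ}_{A/B}$, but the third row adds $14-7$ units to the latter. At $\varepsilon=0$ both directions equal the total variation distance, so

$$\delta^{{\rm low},\circ}_{A/B}=\delta_0+\tfrac7{3375}>\delta_0 .$$

Bucket $0$ contributes nothing, so by continuity the violation persists for small $\varepsilon>0$.

### 5.3 What the printed recursion guarantees

Say that an event *underflows* if, at some composition node of the tree, the indexes of its two components satisfy $j+k<-n$. Let $E$ be the set of these events.

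**Proposition 1 (The unamended lower bound).** *For every composition tree and every $\varepsilon\ge0$,*

$$\delta^{{\rm low},\circ}_{A/B}\le D_\varepsilon(A\|B)+\sum_{j_\varepsilon\le i\le n}P_A(S_i\cap E).$$

*In particular, the printed lower bound holds whenever no underflowing event of positive probability under $A$ ends in a bucket $j_\varepsilon,\dots,n$.*

*Proof.* We have $\tilde\ell^\circ\ge0$, since this holds at leaves and (3) and (4) have nonnegative coefficients. We claim that $\tilde Q^\circ(i)\ge P_B(S_i\setminus E)$ for all $i\in N$, and use the calculations from Lemma 1. The claim is an equality at leaves, and a squaring adds up both sides.

At a composition, a pair with $j+k=i$ contributes

$$\tilde Q^\circ_1(j)\,\tilde Q^\circ_2(k)\ge P_B\bigl((S^1_j\times S^2_k)\setminus E\bigr)$$

to $\tilde Q^\circ(i)$. A pair with $j+k<-n$ contributes a nonnegative amount and has $S^1_j\times S^2_k\subseteq E$. The claim follows by induction. Consequently,

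$$\mathcal B(i)-e^\varepsilon\tilde Q^\circ(i)\le P_A(S_i\cap E)+P_A(S_i\setminus E)-e^\varepsilon P_B(S_i\setminus E)\le P_A(S_i\cap E)+d_i .$$

Taking positive parts and summing over $j_\varepsilon\le i\le n$ completes the proof. □

## 6 Conclusion

In the variables $Q$ and $\tilde Q$, error correction is the ordinary bucket recursion applied to $B$, with one entry of $Q$ reset. The lower bound then says that merging events cannot increase the divergence. The upper bound rests on the inequality $Q(i)\le M(S_i,f^{u-i})$. This inequality replaces the per-event error terms and their estimates, and it makes the upper bound independent of the virtual EC term.
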